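# The exact fixed point error of an NMF fit to a random dot product graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the fixed point error of the least squares non-negative factorization of a random dot product graph with $n$ vertices and degrees of order $d$. For dense graphs, Lee, Wang, Tang, Rosen and Priebe bounded this error by essentially $\sqrt{\log n}$, assuming that the factorization is a rotated spectral embedding. Without that assumption, we show that the error has exact order $d^{-1/2}$ when $d\gg\sqrt{\log n/\log\log n}$, and that it diverges when $d$ grows more slowly than this scale. For a class of latent laws containing all strictly positive and all separable laws, we find the limiting constant and the limit law of the fitted rows, which need not be Gaussian. For positive or separable laws, we also prove that the fixed-point information criterion, evaluated at the mean matrix, is eventually minimized at the true rank.

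## 1 Introduction

**Fixed point error of a symmetric non-negative factorization.** Fix $r$, and let $y_1,y_2,\dots$ be independent copies of a random vector $y\in\mathbb R^r$. Let $\bar W$ be the $n\times r$ matrix with rows $y_i^\top/\sqrt n$, and put $\bar X=\bar W\bar W^\top$ and $\Delta_n=\bar W^\top\bar W$. The following is assumed throughout.

**Condition 1.** Almost surely $y\ge0$ and $0<|y|\le1$, and $\Delta:=\mathbb E[yy^\top]$ is positive definite.

For large $n$, the rank of $\bar X$ therefore equals the inner dimension $r$. Let $\bar X=U\Sigma U^\top$ be its eigendecomposition, with $\Sigma$ of size $r\times r$. For symmetric factorizations, the quantities introduced by Lee et al. [1] take the following form.

**Definition 1.1.** For an $n\times k$ matrix $W$, the fixed point error and the fixed-point information criterion are
$$\varepsilon(W)=\|W-\bar XWW^\top(U\Sigma^{-2}U^\top)W\|_F,\qquad \mathrm{FIC}(W)=\|\bar X-WW^\top\|_F+2\varepsilon(W).$$

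We observe the adjacency matrix $A$ of a graph with edge probabilities $\rho_ny_i^\top y_j$, and we set $d=n\rho_n$. The fit $\hat W_k$ is obtained by minimizing
$$L(W)=\sum_{i\ne j}\big(A_{ij}/d-(WW^\top)_{ij}\big)^2\tag{1}$$
over non-negative $n\times k$ matrices.

Theorem 3.1 of [1] takes $\rho_n=1$ and states that $\varepsilon(\hat W_r)/a_n\to0$ almost surely whenever $a_n/\sqrt{\log n}\to\infty$. It requires distinct eigenvalues of $\Delta$. It also requires that $\hat W_r$ be a rescaled rotation of the adjacency spectral embedding [1, Condition 3], which we call the *embedding assumption*. We drop both requirements and prove the following.

- For every latent law that gives a noisy graph, $\varepsilon(\hat W_r)\asymp d^{-1/2}$ once $d\gg\sqrt{\log n/\log\log n}$. In the dense case this replaces $\sqrt{\log n}$ by $n^{-1/2}$. For the loose and rigid laws of Definition 3.2, we obtain the exact constant and a first order expansion of the rows (Theorem 3.1).
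- For loose or separable laws, $\varepsilon(\hat W_k)\gtrsim d^{-1/4}$ simultaneously for all $k>r$, and FIC is eventually minimized at $r$ (Theorem 3.2).
- The range of $d$ is optimal in order (Theorem 3.3).

As in Theorem 3.1 of [1], the error is evaluated at $\bar X$ and the fit is a global optimum. We make no claim about particular algorithms, or about the criterion with $\bar X$ replaced by data. For laws that are neither loose nor rigid, we obtain only the order of the error.

**Related works.** The fixed point error is used in [2] to compare factorization algorithms. For the spectral embedding, row-wise Gaussian limits were proved in [3] and extended to logarithmic degrees in [4]. The closest result is Theorem 2.1 of Tang and Priebe [5], which gives a first order expansion of that embedding and its exact Frobenius error for $d\gg\log^4n$. Under the embedding assumption, their expansion already yields the rate $d^{-1/2}$, with the constant that we find for loose laws. Section 4 shows that the embedding assumption fails for typical separable laws, and that the constant can then be different.

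For non-negative factorizations of graphs, consistency results for other estimators appear in [6] and [7]. In [8], sharp asymptotics are obtained for non-negative principal components with Gaussian noise in rank one, where there is no rotation to control. We know of no earlier limit law for the minimizer of (1) with active constraints. The effect of a misspecified dimension on the spectral embedding is studied in [9].

We borrow several ideas. Describing a constrained estimator by projecting a Gaussian vector onto a cone goes back, in fixed dimension, to Chernoff [10]. Separability comes from [11], and our notion of rigidity is a population version of the infinitesimal rigidity in [12]. The scale $\sqrt{\log n/\log\log n}$ at which stars dominate the spectrum is from [13]. Spending one factor on one vertex is the Heywood case of factor analysis.

## 2 Fixed Point Error near a Factorization

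We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\|\cdot\|_{\rm off}$ for the Frobenius norm of the off-diagonal part. The coordinates of a vector $x$ are $x(a)$, and $x^\pm$ are its positive and negative parts. The letter $Q$ denotes an orthogonal and $S$ a skew-symmetric $r\times r$ matrix. Positive constants $c,C$ do not depend on $n$. We put $D(W)=WW^\top-\bar X$. The quantities $\varepsilon$, $D$ and $L$ are unchanged when $W$ is replaced by $WQ$.

**Lemma 2.1.** *Write an $n\times k$ matrix as $W=\bar W\Theta+W_\perp$ with $\bar W^\top W_\perp=0$. Then*
$$\varepsilon(W)^2=\|W_\perp\|_F^2+\|\Delta_n^{3/2}(I-\Theta\Theta^\top)\Delta_n^{-1}\Theta\|_F^2.\tag{2}$$

*Proof.* We have $U\Sigma^{-2}U^\top=\bar W\Delta_n^{-3}\bar W^\top$ and $\bar W^\top W=\Delta_n\Theta$. The matrix defining $\varepsilon(W)$ is therefore $W_\perp+\bar W\Delta_n(I-\Theta\Theta^\top)\Delta_n^{-1}\Theta$, and these two terms are orthogonal. □

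For a square integrable random vector $h\in\mathbb R^r$, defined jointly with $y$, let $M(h)=\mathbb E[yh^\top]$, $B=\Delta^{-1}M(h)$ and $h_\perp=h-B^\top y$. Define
$$q(h)=\mathbb E[h^\top\Delta h]+\operatorname{tr}\big(M(h)^2\big),\qquad \kappa(h)^2=\mathbb E|h_\perp|^2+\|\Delta^{3/2}(B+B^\top)\Delta^{-1}\|_F^2.\tag{3}$$

**Lemma 2.2.** *The functions $\sqrt q$ and $\kappa$ are seminorms, and*
$$q(h)\asymp\kappa(h)^2\asymp\min_S\mathbb E|h-Sy|^2.$$
*If $B$ or $M(h)$ is symmetric, then $q(h)\ge c\,\mathbb E|h|^2$. The constants depend only on bounds for the eigenvalues of $\Delta$.*

*Proof.* Since $\mathbb E[yh_\perp^\top]=0$,
$$q(h)=\mathbb E[h_\perp^\top\Delta h_\perp]+\tfrac12\|\Delta^{1/2}(B+B^\top)\Delta^{1/2}\|_F^2,$$
$$\mathbb E|h-Sy|^2=\mathbb E|h_\perp|^2+\|\Delta^{1/2}(B+S)\|_F^2.$$
So all three quantities are comparable to $\mathbb E|h_\perp|^2+\|B+B^\top\|_F^2$. This also settles the case of symmetric $B$. If $M(h)$ is symmetric, then $\operatorname{tr}(M(h)^2)\ge0$. □

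We identify an $n\times r$ matrix $H$, with rows $h_i^\top/\sqrt n$, with the array $h=(h_i)$. Let $\mathbb E_n$ denote the average over $i\le n$, and define $M_n,q_n,\kappa_n$ using $\mathbb E_n$ and $\Delta_n$. Almost surely $\Delta_n\to\Delta$, so Lemma 2.2 applies to them uniformly for large $n$.

We have $\|H\|_F^2=\mathbb E_n|h|^2$ and $M_n(h)=\bar W^\top H$. The matrix $T(H)=\bar WH^\top+H\bar W^\top$ satisfies
$$\|T(H)\|_F^2=2q_n(h),\qquad 0\le\|T(H)\|_F^2-\|T(H)\|_{\rm off}^2\le4\|H\|_F^2/n.\tag{4}$$
If $W=\bar W+tH$, then $D(W)=tT(H)+t^2HH^\top$ and $\Theta=I+t\Delta_n^{-1}M_n(h)$. For $\|H\|_F=O(1)$ and $t\to0$, equations (2) and (4) give
$$\varepsilon(W)=t\kappa_n(h)+O(t^2),\qquad\|D(W)\|_F=t\sqrt{2q_n(h)}+O(t^2).\tag{5}$$

The next two lemmas deal with the absence of the diagonal from (1). The first is a standard decoupling argument.

**Lemma 2.3.** *If $N$ has zero diagonal and $D$ has rank at most $m$, then $|\langle N,D\rangle|\le2\sqrt m\,\|N\|\,\|D\|_{\rm off}$.*

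*Proof.* Let $\mathcal I$ be a uniformly random subset of the indices, with complement $\mathcal J$. Then $\langle N,D\rangle=4\mathbb E\langle N_{\mathcal{IJ}},D_{\mathcal{IJ}}\rangle$. The inner product on the right is at most $\sqrt m\|N\|\|D_{\mathcal{IJ}}\|_F$ in absolute value, and $\mathbb E\|D_{\mathcal{IJ}}\|_F^2=\|D\|_{\rm off}^2/4$. □

**Lemma 2.4.** *Almost surely, every sequence of $n\times r$ matrices $W$ with $\|D(W)\|_{\rm off}\to0$ satisfies $\min_Q\|WQ-\bar W\|_F\to0$.*

*Proof.* Write $D=D(W)$, and let $w_i^\top$ be row $i$ of $W$. Let $\mathcal I$ and $\mathcal J$ be the odd and the even indices other than $i$. The Gram matrices of $\bar W_{\mathcal I}$ and $\bar W_{\mathcal J}$ tend to $\Delta/2$, uniformly in $i$. Hence the $r$th singular value of
$$W_{\mathcal I}W_{\mathcal J}^\top=\bar W_{\mathcal I}\bar W_{\mathcal J}^\top+D_{\mathcal{IJ}}$$
is eventually at least $c$. Both $W_{\mathcal I}$ and $W_{\mathcal J}$ then have full column rank, so $W_{\mathcal J}^\top(W_{\mathcal I}W_{\mathcal J}^\top)^\dagger W_{\mathcal I}=I$, where $\dagger$ denotes the pseudoinverse. It follows that
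$$|w_i|^2\le C|W_{\mathcal J}w_i|\,|W_{\mathcal I}w_i|\le C\sum_{j\ne i}(w_i^\top w_j)^2\le C\Big(\frac1n+\sum_{j\ne i}D_{ij}^2\Big).$$
Thus $\max_i|w_i|\to0$ and $\sum_i|w_i|^2=O(1)$. This gives $\sum_i|w_i|^4\to0$, and so $\|D\|_F\to0$.

Compressing $D$ to the range of $\bar W$ and to its orthogonal complement gives $\Theta\Theta^\top\to I$ and $\|W_\perp\|_F\to0$. Since $\Theta$ is square, it is within $o(1)$ of an orthogonal matrix. □

## 3 Application to Random Dot Product Graphs

We now turn to the model of [14], with a sparsity factor.

**Definition 3.1.** Let $\rho_n\in(0,1]$. Given the sequence $(y_i)$, the matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=\rho_ny_i^\top y_j$. The dependence between graphs of different sizes is arbitrary.

**Condition 2.** We have $\rho_n\to\rho_*\in[0,1]$ and $d=n\rho_n\to\infty$. For an independent copy $y'$ of $y$,
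$$\sigma^2:=\mathbb E[y^\top y'(1-\rho_*y^\top y')]>0.$$

The last requirement excludes only the case $\rho_*=1$ with $y^\top y'\in\{0,1\}$ almost surely. Our positive results also assume
$$d^2\log d/\log n\to\infty,\tag{6}$$
which is equivalent to $d\gg\sqrt{\log n/\log\log n}$.

The infimum of (1) need not be attained. We fix positive numbers $\eta_n\to0$, and let $\hat W_k$ be any non-negative $n\times k$ matrix whose loss is within $\eta_n/d$ of the infimum.

For $x\ge0$, let
$$K_x=\{v\in\mathbb R^r: v(a)\ge0\text{ whenever }x(a)=0\},$$
and let $\Pi_x$ be the projection onto $K_x$ for the inner product $u^\top\Delta v$. Both depend on $x$ only through its zero pattern $\chi(x)\in\{0,1\}^r$.

**Definition 3.2.** The law of $y$ is

- *loose* if there are $Q$ and $S$ such that, almost surely, $Qy\ge0$ and $(SQy)(a)>0$ whenever $(Qy)(a)=0$;
- *rigid* if only permutation matrices satisfy $Qy\ge0$ almost surely, and only $S=0$ satisfies $Sy\in K_y$ almost surely;
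- *separable* if every coordinate axis has positive probability.

Every law with strictly positive coordinates, such as a Dirichlet law, is loose. Every separable law is rigid: testing on the axes gives $Q\ge0$ and $S\ge0$ entrywise, so $Q$ is a permutation and $S=0$. For $r\le2$, every law is loose or separable.

For a loose law we replace $y$ by $Qy$, so that $Q=I$. This changes neither $A$ nor $\bar X$, and the conclusions of our theorems are invariant under it.

Put $\Gamma(x)=\mathbb E[x^\top y(1-\rho_*x^\top y)yy^\top]$. Given $y$, let $\zeta$ be centered Gaussian with covariance $\Delta^{-1}\Gamma(y)\Delta^{-1}$. Its empirical counterpart is the array
$$\zeta_i=t\,\Delta^{-1}\sum_{j\ne i}(A_{ij}-P_{ij})y_j,\qquad t:=d^{-1/2}.$$
Let $N_{ij}=(A_{ij}-P_{ij})/d$ for $i\neq j$, and $N_{ii}=0$. Let $\tau^2=\max_i\sum_jN_{ij}^2$, and let $d_{\max}$ be the largest degree.

**Lemma 3.1.** *Under Conditions 1 and 2, the following hold almost surely.*

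*(i) For large $n$, $\|N\|\le C\sqrt{d+d_{\max}}/d$ and $t+\|N\|\le C\tau$. Under (6), $\|N\|\to0$.*

*(ii) $\mathbb E_nf(y,\chi(y),\zeta)\to\mathbb Ef(y,\chi(y),\zeta)$ for every continuous $f$ that is bounded by a multiple of $1+|\zeta|^2$.*

*Proof.* We condition on $(y_i)$, and use the Borel–Cantelli lemma to turn summable bounds into almost sure statements.

(i) We use Theorem 2.1 of [15] with no edges reweighted. For independent edges with probabilities at most $d/n$, it states that $\|A-\mathbb EA\|\le C(\sqrt d+\sqrt{d_{\max}})$ with probability at least $1-n^{-2}$, where $C$ is absolute. This is the first bound.

The conditional mean of $d\|N\|_F^2/n$ tends to $\sigma^2$ by the strong law. By Bernstein's inequality, a fixed deviation from this mean has probability at most $2e^{-cnd}$. Hence $\tau^2\ge(\sigma^2-o(1))t^2$. Also
$$d_{\max}=\max_i\sum_jA_{ij}^2\le2d^2\tau^2+2d.$$
These give the second bound.

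Finally, for fixed $\eta>0$, Chernoff's bound gives $\mathbb P(d_{\max}\ge\eta d^2)\le n(e/(\eta d))^{\eta d^2}$. This is summable under (6), so $\|N\|\to0$.

(ii) First let $f$ be bounded and Lipschitz. The vector $\Delta\zeta_i$ is a sum of independent centered terms of length at most $t$. Its covariance is $\Gamma(y_i)+o(1)$ uniformly in $i$, by the strong law for the third and fourth moments of $y$. Lindeberg's theorem applies along any sequence of indices for which $y_i$ converges, so by compactness the normal approximation is uniform in $i$. By the strong law, the conditional mean of $\mathbb E_nf$ therefore tends to $\mathbb Ef$.

Changing one edge changes $\mathbb E_nf$ by at most $Ct/n$. The edge exposure martingale thus has increments at most $Ct/n$, and total conditional variance at most $Ct^2n^{-2}\sum_{i<j}P_{ij}\le C/n$. By Freedman's martingale form of Bernstein's inequality, a fixed deviation has probability at most $2e^{-cn}$. Applying this to a countable convergence-determining family of functions proves weak convergence of the empirical law.

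It remains to prove uniform integrability. Split $\zeta_i=\zeta_i'+\zeta_i''$ according to whether $j<i$ or $j>i$. The $\zeta_i'$ are independent, and Bernstein's inequality bounds each of their moments uniformly. The centered average of the $|\zeta_i'|^4$ therefore has fourth moment $O(n^{-2})$. The same holds for the $\zeta_i''$, so $\mathbb E_n|\zeta|^4=O(1)$ almost surely. □

From now on we work on the event where Lemmas 2.4 and 3.1 hold. With $D=D(W)$, the excess loss is
$$\mathcal E(W):=L(W)-L(\bar W)=\|D\|_{\rm off}^2-2\langle N,D\rangle.$$
Define $J(h)=q(h)-2\mathbb E[\zeta^\top\Delta h]$ and $J_n(h)=q_n(h)-2\mathbb E_n[\zeta^\top\Delta h]$. The definition of $\zeta_i$ gives
$$\langle N,T(H)\rangle=2t\,\mathbb E_n[\zeta^\top\Delta h].\tag{7}$$
If $D=tT(H)+R$ with $\|H\|_F=O(1)$ and $\|R\|_*=o(t)$, then (4) and (7) yield
$$\mathcal E(W)=2t^2J_n(h)+o(t^2)+O(\|N\|\,\|R\|_*).\tag{8}$$

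Let $K$ be the closed convex cone of square integrable functions $h$ of $(y,\zeta)$ with $h\in K_y$ almost surely, and put $\gamma=-\inf_KJ$.

**Lemma 3.2.** *Assume Conditions 1 and 2 and (6). Then $0<\gamma<\infty$. For each $\eta>0$ and all large $n$, there is a non-negative matrix $W^0=\bar W+tH^0$ with $\max_i|h_i^0|=O(1)$ and $\mathcal E(W^0)\le-2(\gamma-\eta)t^2$.*

*Proof.* Since $M(\zeta)=0$,
$$J(h)=q(h-\zeta)-q(\zeta),\tag{9}$$
so $\gamma\le q(\zeta)$. The function $h=(y^\top\Delta\zeta)y$ lies in $K$, and
$$\mathbb E[\zeta^\top\Delta h]=\mathbb E[(y^\top y')^3(1-\rho_*y^\top y')]>0.$$
Hence $J(sh)<0$ for small $s>0$, and $\gamma>0$.

Now take $h\in K$ with $J(h)<-\gamma+\eta$, and approximate it in $L^2$ by a bounded continuous function $f$ of $(y,\zeta)$. Put
$$h^0(a)=f(a)^+-f(a)^-\min\{1,y(a)/\delta\}.$$
As $\delta\to0$, this converges in $L^2$ to the Euclidean projection of $f$ onto $K_y$, which is at least as close to $h$ as $f$ is. We can therefore fix $f$ and $\delta$ with $J(h^0)<-\gamma+\eta$.

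Let $h_i^0=h^0(y_i,\zeta_i)$. Then $y_i+th_i^0\ge0$ once $t\sup|f|\le\delta$. Lemma 3.1 and (8) finish the proof. □

We next identify the limit of the rescaled error. For a loose law, put $g=\zeta$. For a rigid law, put
$$g=\Pi_y(\zeta-\Delta^{-1}My),\quad\text{where }M\in\mathbb R^{r\times r}\text{ solves }\ M=\mathbb E\big[y\,\Pi_y(\zeta-\Delta^{-1}My)^\top\big].\tag{10}$$
Any solution $M$ may be used. Under $\mathbb E_n$, the symbol $g$ stands for the array $g(y_i,\zeta_i)$.

**Lemma 3.3.** *Assume Conditions 1 and 2, and let the law be loose or rigid. In the rigid case, (10) has a solution. In both cases $J(g)=-\gamma$, and*
$$J_n(h)\ge-\gamma+q_n(h-g)-o(1)\tag{11}$$
*whenever $\mathbb E_n|h|^2=O(1)$ and, in the rigid case, $h_i\in K_{y_i}$ for all $i$.*

*Proof.* For any square integrable $g$ and $h$,
$$J(h)-J(g)=q(h-g)+2\mathbb E[\omega^\top(h-g)],\qquad\omega:=\Delta(g-\zeta)+M(g)y.\tag{12}$$

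Suppose that the law is loose. Let $h^m\in K$ be the Euclidean projection of $\zeta+mSy$ onto $K_y$. As $m\to\infty$, dominated convergence gives $h^m-mSy\to\zeta$ in $L^2$. Since $q(Sy)=0$, equation (9) gives $-\gamma=-q(\zeta)=J(\zeta)$. In this case $\omega=0$.

Suppose that the law is rigid. Then $q(h)\ge c\,\mathbb E|h|^2$ on $K$. Otherwise, by Lemma 2.2, some sequence of unit vectors in $K$ would converge to a vector $Sy\in K$ with $S\ne0$. Thus $J$ is convex, continuous and coercive on $K$, and it has a minimizer there.

By (12), an element $g\in K$ is a minimizer exactly when $\mathbb E[\omega^\top(h-g)]\ge0$ for all $h\in K$. This says that $g$ is the projection of $\zeta-\Delta^{-1}M(g)y$ onto $K$ for the inner product $\mathbb E[u^\top\Delta v]$. That projection acts pointwise as $\Pi_y$, so the minimizers are exactly the functions in (10). For such a function, $\omega^\top(v-g)\ge0$ for all $v\in K_y$, at every value of $(y,\zeta)$.

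In both cases, therefore, $\mathbb E_n[\omega^\top(h-g)]\ge0$ for the arrays in the statement. Lemma 3.1(ii) gives $M_n(g)\to M(g)$ and $J_n(g)\to J(g)$. Expanding $J_n$ around $g$ as in (12), and using $\Delta_n\to\Delta$, we obtain
$$J_n(h)=J(g)+q_n(h-g)+2\mathbb E_n[\omega^\top(h-g)]+o(1),$$
which proves (11). □

We can now state the main result. Let $\hat y_i^\top$ be row $i$ of $\sqrt n\,\hat W_r$.

**Theorem 3.1.** *Under Conditions 1 and 2 and (6), the following hold almost surely.*

*(a) There are positive constants $c,C$, depending only on $\rho_*$ and the law of $y$, such that for large $n$,*
$$c\,d^{-1/2}\le\varepsilon(\hat W_r)\le\mathrm{FIC}(\hat W_r)\le C\,d^{-1/2}.$$

*(b) If the law is loose or rigid, then, with $\kappa$ and $q$ as in (3),*
$$d\,\varepsilon(\hat W_r)^2\to\kappa(g)^2,\qquad d\,\|\bar X-\hat W_r\hat W_r^\top\|_F^2\to2q(g),\tag{13}$$
$$\min_Q\frac1n\sum_{i=1}^n\big|\sqrt d\,(Q\hat y_i-y_i)-g(y_i,\zeta_i)\big|^2\to0.\tag{14}$$
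*In particular, the empirical law of the aligned and rescaled row errors converges to the law of $g$. For a loose law, $\kappa(g)^2=\operatorname{tr}(\Delta^{-1}\mathbb E[\Gamma(y)]\Delta^{-1})$.*

*Proof.* Write $D=D(\hat W_r)$. By Lemma 3.2, for large $n$,
$$\mathcal E(\hat W_r)\le-2(\gamma-o(1))t^2<0.\tag{15}$$

*Step 1: localization.* Lemma 2.3 and (15) give $\|D\|_{\rm off}\le4\sqrt{2r}\|N\|\to0$. Let $Q_n$ minimize $\|\hat W_rQ-\bar W\|_F$, and write $\hat W_rQ_n=\bar W+tH$. Lemma 2.4 gives $t\|H\|_F\to0$.

Optimality of $Q_n$ makes $M_n(h)$ symmetric, so $q_n(h)\ge c\|H\|_F^2$. Since $D=tT(H)+t^2HH^\top$, equations (4) and (7) give
$$\|D\|_{\rm off}\ge ct\|H\|_F,\qquad|\langle N,D\rangle|\le Ct^2\|H\|_F+t^2\|N\|\|H\|_F^2.$$
Together with (15), these imply $\|H\|_F\le C$ for large $n$.

*Step 2: proof of (a).* The upper bound follows from (5). By (8) and (15),
$$\limsup J_n(h)\le-\gamma.\tag{16}$$
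Since $q_n\ge0$ and $\mathbb E_n[y\zeta^\top]\to0$, we get
$$\gamma/2-o(1)\le\mathbb E_n[\zeta^\top\Delta h]=\mathbb E_n[\zeta^\top\Delta h_\perp]+o(1)\le C\kappa_n(h)+o(1).$$
The lower bound now follows from (5).

*Step 3: removing the rotation for a rigid law.* Since $\hat y_i=Q_n(y_i+th_i)\ge0$,
$$\mathbb E_n|(Q_ny)^-|^2\le t^2\|H\|_F^2=O(t^2).\tag{17}$$
Every limit point $Q$ of $(Q_n)$ thus satisfies $Qy\ge0$ almost surely, and so is a permutation. After permuting the columns of $\hat W_r$, we may assume that $\theta_n:=\|Q_n-I\|\to0$.

Suppose that $\theta_n/t\to\infty$ along a subsequence. Along a further subsequence, $(Q_n-I)/\theta_n$ converges to a skew-symmetric matrix $S\ne0$. Divide (17) by $\theta_n^2$ and keep only the coordinates where $y$ vanishes. Lemma 3.1(ii) gives
$$\mathbb E\sum_a\mathbf 1\{y(a)=0\}\big((Sy)(a)^-\big)^2=0,$$
which contradicts rigidity. Hence $\theta_n=O(t)$.

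For a rigid law we may therefore redefine $H=(\hat W_r-\bar W)/t$. This matrix is still bounded, so (5) and (16) still hold, and now $h_i\in K_{y_i}$ for every $i$.

*Step 4: proof of (b).* In both cases, (11) and (16) give $q_n(h-g)\to0$. By Lemmas 2.2 and 3.1(ii), $\kappa_n(h)\to\kappa(g)$ and $q_n(h)\to q(g)$. With (5), this proves (13).

Lemma 2.2 also provides skew-symmetric matrices $S_n$, necessarily bounded, with $\mathbb E_n|h-g-S_ny|^2\to0$. The matrix $e^{-tS_n}$ is orthogonal, and
$$e^{-tS_n}(y_i+th_i)=y_i+t(h_i-S_ny_i)+O\big(t^2(1+|h_i|)\big).$$
This proves (14). The remaining assertions follow from Lemma 3.1(ii) and $M(\zeta)=0$. □

In [1], a large fixed point error for $k>r$ is expected on heuristic grounds. Our next result proves a separation that is uniform in $k$.

**Theorem 3.2.** *Assume Conditions 1 and 2 and (6), and let the law be loose or separable. Almost surely,*
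$$\liminf_{n\to\infty}\ d^{1/4}\inf_{k>r}\varepsilon(\hat W_k)>0,\tag{18}$$
*and for all large $n$, $k=r$ is the unique minimizer of $\mathrm{FIC}(\hat W_k)$ over $k\ge1$.*

*Proof.* For $k<r$ we have $\mathrm{FIC}(\hat W_k)\ge\lambda_{\min}(\Delta_n)$. By Theorem 3.1(a), it is therefore enough to prove (18).

*Step 1: the gain from a spare column.* Take $W^0$ from Lemma 3.2, and let $i$ attain the maximum defining $\tau$. Replace row $i$ of $W^0$ by zero. Append a column whose $i$th entry is $s$ and whose other entries are $A_{ij}/(sd)$. Every pair containing $i$ is now fitted exactly, and the change at the other pairs vanishes as $s\to\infty$.

The entries of $D(W^0)$ are $O(t/n)$, so in this limit the loss drops by
$$2\sum_{j\ne i}\big(N_{ij}-D(W^0)_{ij}\big)^2=(2-o(1))\tau^2.$$
Since $t\le C\tau$, a small choice of $\eta$ gives, for large $n$ and all $k>r$,
$$\mathcal E(\hat W_k)\le-2\gamma t^2-\tau^2.\tag{19}$$

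*Step 2: a fit with small error cannot achieve this gain.* Suppose that (18) fails. Along a subsequence there are $k_n>r$ such that $W=\hat W_{k_n}$ satisfies $\|W_\perp\|_F^2\le\varepsilon(W)^2=o(t)$. Then $D=D(W)$ can be written as $tT(H)+R$, where
$$tH=W_\perp\Theta^\top+\tfrac12\bar W(\Theta\Theta^\top-I),\qquad R=W_\perp W_\perp^\top.$$
Here $\|R\|_*=o(t)$, and $\|N\|\|R\|_*=o(\tau^2)$ by Lemma 3.1(i). The matrix $B$ associated with $h$ is symmetric, so Lemma 2.2, (4) and (7) give
$$\mathcal E(W)\ge t^2\Big[\big((c\|H\|_F-o(1))^+\big)^2-C\|H\|_F\Big]-o(\tau^2).$$
By (19), $\|H\|_F=O(1)$, and hence $\|D\|_F=O(t)$.

For a loose law, (8) and (11) now give $\mathcal E(W)\ge-2\gamma t^2-o(\tau^2)$, contradicting (19). For a separable law, the same contradiction follows once we find a decomposition
$$D=tT(H')+R',\qquad\|H'\|_F=O(1),\quad\|R'\|_*=o(t),\quad h_i'\in K_{y_i}.\tag{20}$$

*Step 3: construction of (20).* Let $\mathcal I_a$ be the set of $i$ for which $y_i$ lies on axis $a$. Define an $r\times n$ matrix by
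$$\Lambda_{ai}=\mathbf 1\{i\in\mathcal I_a\}\,\bar W_{ia}\Big/\sum_{j\in\mathcal I_a}\bar W_{ja}^2.$$
Then $\Lambda\ge0$ and $\Lambda\bar W=I$, and separability gives $\|\Lambda\|=O(1)$. Put $G=\Lambda W\ge0$ and $V=W-\bar WG=(I-\bar W\Lambda)W_\perp$. Then $\|V\|_F^2=o(t)$, and in Frobenius norm
$$GG^\top-I=\Lambda D\Lambda^\top=O(t),\qquad VG^\top=D\Lambda^\top-\bar W(GG^\top-I)=O(t).$$

Write $G=G_1+G_2$, where $G_1$ keeps one largest entry of each column and is zero elsewhere. Then $G_1G_1^\top$ is diagonal, and
$$\|G_2\|_F^2\le\sum_{a\ne b}(GG^\top)_{ab}=O(t).$$
Define
$$B'=\tfrac12(G_1G_1^\top-I)+G_2G_1^\top+\tfrac12G_2G_2^\top,\qquad tH'=VG_1^\top+\bar WB'.$$
The off-diagonal entries of $B'$ are non-negative, and $B'+B'^\top=GG^\top-I$. Hence $B'=O(t)$. Also $VG_1^\top=VG^\top-VG_2^\top=O(t)$, so $H'$ is bounded. The remainder is
$$R'=\bar WG_2V^\top+VG_2^\top\bar W^\top+VV^\top,$$
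and its nuclear norm is at most $2\|G_2\|_F\|V\|_F+\|V\|_F^2=o(t)$.

Finally, substituting $V=W-\bar WG$ gives
$$tH'=WG_1^\top+\tfrac12\bar WG_2G_2^\top-\tfrac12\bar W(I+G_1G_1^\top).$$
The first two terms are non-negative, and the last vanishes wherever $\bar W$ does. Thus $h_i'\in K_{y_i}$. No bound in this construction depends on $k_n$, so (20) holds. □

We close the section by showing that the order of (6) cannot be lowered.

**Theorem 3.3.** *Under Conditions 1 and 2, if $d^2\log d/\log n\to0$, then $\varepsilon(\hat W_r)\to\infty$ almost surely.*

*Proof.* Choose a coordinate $a$ and a number $b>0$ with $\mathbb P(y(a)\ge b)>0$. For large $n$ there are two disjoint sets of $m\asymp n$ vertices with $y_i(a)\ge b$. Given $(y_i)$, count for each vertex of the first set its neighbors in the second. These counts are independent, and each dominates a $\mathrm{Bin}(m,b^2\rho_n)$ variable, whose mean is $\mu\asymp d$.

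Fix $\ell>0$ and put $x=\lceil\ell d^2\rceil$. Each count is at least $x$ with probability at least $(\mu/x)^xe^{-2\mu}=n^{-o(1)}$. So $\mathbb P(d_{\max}<x)\le\exp(-n^{1-o(1)})$, and $d_{\max}/d^2\to\infty$ almost surely. Lemma 3.1(i) then gives
$$\|A\|/d\le1+\|N\|\le C\sqrt{d_{\max}}/d.$$

The single column used in Step 1 of the preceding proof, centered at a vertex of largest degree, shows that $\inf L\le L(0)-2d_{\max}/d^2$. On the other hand, $L(W)\ge L(0)-2\|A\|\|W\|_F^2/d$ for every $W$. Therefore
$$\|\hat W_r\|_F^2\ge c\sqrt{d_{\max}}/d\to\infty.$$

Write $\hat W_r=\bar W\Theta+W_\perp$. Let $s$ be the largest singular value of $\Theta$, with left and right unit singular vectors $u$ and $v$. Then $\|W_\perp\|_F+s\to\infty$, and
$$u^\top(I-\Theta\Theta^\top)\Delta_n^{-1}\Theta v=s(1-s^2)\,u^\top\Delta_n^{-1}u.$$
The claim follows from (2). □

## 4 Examples

In this section $\rho_n=1$, as in [1].

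### 4.1 Rigid Cases

Let $Y=\sqrt n\,\bar W$, and let $\hat Y$ be the adjacency spectral embedding. Theorem 2.1 of [5] gives orthogonal matrices $Q_n$ with
$$\hat YQ_n-Y=(A-YY^\top)Y(Y^\top Y)^{-1}+O_{\mathbb P}(n^{-1/2})$$
in spectral norm. By (5), the limits in (13) for $\hat Y/\sqrt n$ are therefore $\kappa(\zeta)^2$ and $2q(\zeta)$, in probability.

For a rigid law, $g$ minimizes $J$ over a cone, so $J(g)=-q(g)$. By (9),
$$q(g)=q(\zeta)-q(g-\zeta).$$
Suppose that, with positive probability, $y(a)=0$ and $\operatorname{Var}(\zeta(a)\mid y)>0$ for some $a$. On that event $g(a)\ge0$, while $\zeta(a)$ is unbounded below. Hence $g-\zeta$ is not of the form $Sy$, and $q(g)<q(\zeta)$.

The non-negative fit thus estimates $\bar X$ strictly better than the spectral embedding does. In particular, the embedding assumption fails with probability tending to one.

### 4.2 A Separable Case

Let $y$ be uniform on $e_1$, $e_2$ and $(e_1+e_2)/2$. These are probability vectors, and
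$$\Delta=\frac1{12}\begin{pmatrix}5&1\\1&5\end{pmatrix}$$
has distinct eigenvalues, as required in [1]. Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. On the axes, $\zeta$ has the law of $Z(1,1)^\top/\sqrt{12}$. At the midpoint its covariance is $\Delta^{-1}/4$. The spectral constant is thus $\kappa(\zeta)^2=19/36\approx0.528$.

To solve (10), we look for a symmetric $B=\Delta^{-1}M$ with equal diagonal entries and off-diagonal entry $x/\sqrt{12}$. Then $g=\zeta-By+p$. At $e_1$,
$$p=\frac{(x-Z)^+}{\sqrt{12}}\begin{pmatrix}-1/5\\1\end{pmatrix}.$$
At $e_2$ the two coordinates are exchanged, and at the midpoint $p=0$. Equation (10) becomes $2B=\Delta^{-1}\mathbb E[yp^\top]$. This determines the diagonal of $B$ and leaves
$$x=\tfrac{13}{30}\big(x\Phi(x)+\varphi(x)\big),\qquad x\approx0.226.$$

Since $B$ commutes with $\Delta$, the second term of $\kappa(g)^2$ in (3) is $4\operatorname{tr}(B^2\Delta)$. The first is $\mathbb E|\zeta+p|^2-4\operatorname{tr}(B^2\Delta)$. We have $\mathbb E[Z(x-Z)^+]=-\Phi(x)$ and, at the solution, $\mathbb E[((x-Z)^+)^2]=\Phi(x)+\frac{30}{13}x^2$. Hence, almost surely,
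$$n\,\varepsilon(\hat W_2)^2\to\mathbb E|\zeta+p|^2=\frac{19}{36}-\frac7{225}\Phi(x)+\frac2{15}x^2\approx0.516.$$
At $e_1$, the second coordinate of the limiting row error is $(Z-x)^+/\sqrt{12}$. It has an atom of mass $\Phi(x)\approx0.59$ at zero, so the limit law is not Gaussian.
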